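# Tails of Cascade Size Distributions: When They Are Hard to Approximate and When They Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

On trees, message passing computes the cascade size distribution of the Independent Cascade Model exactly, together with the activation probabilities of nodes conditional on the size. We ask how far this extends to locally tree-like networks when rare cascade sizes matter. We consider undirected networks with a uniform seed probability $p$ and a uniform transmission probability $w$. Our lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$.

Fix any $w\in(0,1)$ and any sufficiently small $p$. On $N$-node networks of maximum degree 3 and logarithmic girth, no efficient algorithm approximates the upper tail within a factor $e^{\gamma N}$, for some $\gamma>0$. None estimates conditional activation probabilities within $1/2-\varepsilon$ either, if $p$ is small enough in terms of $w$ and $\varepsilon$.

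The lower tail behaves differently. For maximum degree $\Delta$, and with $p\le1/2$ part of the input, it has a fully polynomial randomized approximation scheme below the epidemic threshold $w=1/(\Delta-1)$ and is hard to approximate above it. The whole distribution has such a scheme for fixed parameters with $2(\Delta-2)w<p\le 1/2$.

## 1 Introduction

Risk assessment for spreading processes is largely concerned with unlikely outcomes. A planner wants to know the chance that an outbreak exceeds a capacity, and which nodes would then be affected. Plain simulation answers neither question once the event is too rare to appear among the samples.

Burkholz and Quackenbush (2021) answer both questions on trees. Their Subtree Distribution Propagation computes the probability of each cascade size, and a backward pass gives the activation probability of each node conditional on that size. For other networks they propose Tree Distribution Approximation (TDA) and its conditional variant conTDA, which combine a spanning tree with Belief Propagation (BP). They find TDA accurate in experiments on locally tree-like networks. One might therefore hope that a refinement also handles rare cascade sizes whenever short loops are absent.

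We show that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm does so in the worst case. We also identify parameters for which approximation is possible.

### 1.1 The Independent Cascade Model

Let $G=(V,E)$ be a simple undirected network with $N$ nodes. In the uniform Independent Cascade Model (ICM), each node is a *seed* independently with probability $p$, and we put $q=1-p$. Seeds are active. A newly active node has one chance, with success probability $w$, to activate each neighbor. We write $s_i\in\{0,1\}$ for the final state of node $i$ and $X=\sum_i s_i$ for the cascade size.

We use the standard percolation description (see Kempe, Kleinberg, and Tardos 2003). Each edge is *open* independently with probability $w$, and the components formed by open edges are *clusters*. The final active set is distributed as the union of the clusters that contain a seed.

The *girth* is the length of a shortest cycle. Algorithms may be randomized and must succeed with probability $2/3$. An *FPRAS* achieves relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. Throughout, $p$ and $w$ are rational numbers in $(0,1)$.

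### 1.2 Contributions

The table summarizes our results for fixed maximum degree $\Delta\ge3$, fixed $w$, and $p\le 1/2$. The size $k$ is part of the input, and hardness assumes $\mathrm{NP}\ne\mathrm{RP}$.

| Quantity | Efficiently approximable | Hard |
|---|---|---|
| $\mathbb P(X\ge k)$ and $\mathbb P(X=k)$, $p$ fixed | $p>2(\Delta-2)w$ | $p\le cw$, within a factor $e^{\gamma N}$ |
| Conditional activation probabilities, $p$ fixed | $p>2(\Delta-2)w$ | $p\le cw$, within $\pm(1/2-\varepsilon)$ |
| $\mathbb P(X\le k)$, $p$ in the input | $w<1/(\Delta-1)$ | $w>1/(\Delta-1)$, within a factor $e^{N^\zeta}$ |

Here $c,\gamma,\zeta$ are positive constants, and for $w\le1/2$ the constant $c$ depends only on $\varepsilon$. The first two rows thus locate the onset of hardness up to a constant factor in $p/w$. Their hard instances have degree 3 and girth $\Omega(\log N)$. The last row is a sharp threshold, and its hard instances can have any prescribed constant lower bound on the girth.

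### 1.3 Related Literature

Exact evaluation of the ICM is #P-hard (Chen, Wang, and Wang 2010), but this does not preclude approximation. Join an extra node to all others by edges of probability $p$. The FPRAS of Feng, Fu, and Guo (2026) for two-terminal reliability then gives every unconditional activation probability. The FPRAS of Guo and Jerrum (2019) for all-terminal reliability gives $\mathbb P(X=N)$. Feng, Fu, and Guo also prove that two-terminal unreliability is #BIS-hard, which is not known to imply NP-hardness.

Altarelli et al. (2013) study large deviations of cascades by message passing. Mishra, Adiga, and Vullikanti (2026) prove hardness of finding a most likely cascade consistent with test results. To our knowledge, thresholds for approximating the tails of the ICM have not been established before.

Two lines of work are closest to ours. Read-McFarland and Štefankovič (2020) and Blanca, Cannon, and Perkins (2022) prove hardness of sampling connected subgraphs weighted by size. The use of trees as rewards and paths as costs follows the spirit of their reductions. We additionally handle seeds at positive density, logarithmic girth, and gaps exponential in $N$.

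Carlson et al. (2022) find thresholds for the Ising model at fixed magnetization. We reduce from their theorem and follow their algorithmic scheme of tilting and rejection. Other borrowed techniques are credited where they appear.

## 2 Motivation: Why do the two tails differ?

Large girth makes typical behavior easy to compute. If the ball of radius $R$ around a node is a tree, BP gives its probability of activation by time $R$ exactly. A later activation requires at least $R+1$ nodes within open distance $R$, none of them a seed. This has probability at most $q^{R+1}$. For fixed $p$ and logarithmic girth, the error of BP is thus polynomially small.

To study rare sizes, we *tilt* the model by a parameter $x>0$:
$$Z(x)=\mathbb E\,x^X,\qquad \mathbb P_x(\mathcal E)=\mathbb E[x^X\mathbf 1_{\mathcal E}]/Z(x).$$
Tilting does not change probabilities conditional on $X=k$. After averaging over seeds, a cluster of $j$ nodes has weight
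$$\varphi_x(j)=q^j+(1-q^j)x^j. \tag{1}$$

For $x<1$, merging two clusters never increases their joint weight, so a subcritical cascade stays subcritical. For $x>1$, merging can gain a factor of order $1/p$, because one seed now suffices where two were needed. A large cascade may then have to connect distant, well-branched regions as cheaply as possible. This is a combinatorial optimization problem, even when $w$ is very small.

## 3 Lower bounds and algorithms

We state each result after its main idea. Complete proofs are in the supplementary material.

### 3.1 Large cascades and conditional activation probabilities

**Intuition.** At the tilt $x=(1+w)/(2w)$, crossing a long path has an exponentially small weight, while reaching a large binary tree has an exponentially large one. With these costs and prizes we encode a packing problem. Designated probe nodes are then almost all active if a perfect packing exists, and almost all inactive if every packing is small.

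**Theorem 1 (Large cascades).** *For all $\varepsilon\in(0,1/2)$ and $\bar w<1$ there is $c>0$ with the following property. Fix $w\le\bar w$ and $p\le cw$. There is $\gamma>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, neither of the following tasks has a polynomial-time algorithm on networks of maximum degree 3 and girth at least $\gamma\log N$.*

*(a) Given $G$ and $k$, approximate $\mathbb P(X\ge k)$ within a factor $e^{\gamma N}$. The same holds for $\mathbb P(X=k)$.*

*(b) Given $G$, $k$ and a node $i$, estimate $\mathbb P(s_i=1\mid X=k)$ with additive error at most $1/2-\varepsilon$.*

Both error bounds are essentially the largest possible. Every size has probability at least $(pq(1-w)^{3/2})^N$ on these networks, so a factor $e^{O(N)}$ is trivial. In (b), the constant answer $1/2$ has error at most $1/2$.

### 3.2 Small cascades

**Intuition.** Above the epidemic threshold, a random regular graph has a giant cluster, which acts as a single spin. We join many such graphs by a few edges and choose $p$ so that each giant is usually seeded. If the cascade has room for only half of the giants, it must split them into equal halves and close all connections between the halves. Its probability is then a weighted count of bisections.

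**Theorem 2 (Small cascades).** *Fix $\Delta\ge3$, $w>1/(\Delta-1)$ and $g\ge3$. There is $\zeta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm approximates $\mathbb P(X\le k)$ within a factor $e^{N^\zeta}$, given $k$, $p\le1/2$, and a network of maximum degree $\Delta$ and girth at least $g$.*

### 3.3 Matching algorithms

**Intuition.** As long as the tilted model is dominated by subcritical percolation, revealing one cluster affects few other nodes. This lets us sample from it by a Markov chain that updates whole clusters. Isolated nodes smooth the tilted size distribution, so rejection sampling hits a prescribed size often enough.

**Theorem 3 (Algorithms).** *Fix $\Delta\ge3$ and $w$. Consider networks of maximum degree $\Delta$, of any girth, and $p\le1/2$.*

*(a) If $w<1/(\Delta-1)$, there is an FPRAS for $\mathbb P(X\le k)$ with input $(G,p,k)$. For $k\le\mathbb EX$, there is also an FPRAS for $\mathbb P(X=k)$, and $\mathbb P(s_i=1\mid X=k)$ can be estimated within $\pm\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

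*(b) If $p$ is fixed and $p>2(\Delta-2)w$, these conclusions hold for all $k$. In particular, $\mathbb P(X\ge k)$ has an FPRAS.*

## 4 Discussion

The absence of short loops explains the accuracy of BP at a fixed seed density, but it does not make rare cascades tractable. In the worst case, the lower tail is governed by the epidemic threshold and the upper tail by the ratio $p/w$. On the networks of Theorem 1, BP computes all unconditional activation probabilities with vanishing error. Yet, unless $\mathrm{NP}=\mathrm{RP}$, neither conTDA nor any efficient successor can guarantee much more than a constant guess for the conditional ones.

This is consistent with the small mean squared errors reported for TDA, since that measure barely registers rare sizes. Our bounds concern worst-case networks and leave room for good performance on random or empirical ones. Our algorithms serve to locate the boundary, and their running times are polynomials of large degree.

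Three questions remain open. We determine the transition in $p/w$ only up to a constant. We do not treat the lower tail at $w=1/(\Delta-1)$. Finally, Theorem 2 uses a seed probability that tends to zero, and the threshold for a fixed $p$ may be higher.

# Supplementary material

## A Proof of Theorem 1

Put $\eta=\varepsilon/10$, $y=(1+w)/2$ and $x=y/w>1$. In this section, $K$ denotes constants that depend only on $\eta$ and $\bar w$ and may change between occurrences. Our reduction is randomized, which suffices because $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$.

### A.1 A selection problem without short cycles

The PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998) give the following. For every $\eta>0$, it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which at most an $\eta$-fraction can be satisfied. This holds with the alphabet size and the number of occurrences of each variable bounded in terms of $\eta$.

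As in Feige et al. (1996), regard each constraint as a *group* whose *options* are its satisfying assignments. We may assume that no group is empty. Two options from different groups *conflict* if they disagree on a variable. A *selection* is a conflict-free set with at most one option per group.

With $m_0$ groups, a yes-instance has a selection of size $m_0$, and a no-instance has none larger than $\eta m_0$. Group sizes and conflict degrees are bounded by a constant $D_0$.

The *skeleton* is the graph on groups and options with three kinds of edges. Each option is joined to its group, conflicting options are joined, and *backbone* edges form disjoint paths that cover all options.

**Lemma 1.** *In randomized polynomial time we can produce an instance with $m=m_0^2$ groups and a skeleton of bounded degree for which the following holds with probability $1-o(1)$. The skeleton has girth $\Omega(\log m)$, and its backbone consists of $o(m)$ paths. A yes-instance has a selection of size $m$, and a no-instance has none larger than $3\eta m$.*

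*Proof.* We use a random lift and the classical deletion of short cycles. Let $t=m_0$, $\delta=\eta/D_0$ and $D_1=\lceil2/\delta^2\rceil$. Start with a single backbone path, and replace each conflict edge by $D_1$ parallel edges. Then replace each vertex by $t$ copies and each edge by an independent uniform perfect matching between the copies. In a yes-instance, all copies of the selected options form a selection of size $m$.

For a given conflict, two fixed sets of at least $\delta t$ copies of its endpoints span no conflict edge with probability at most $(1-\delta)^{\delta tD_1}\le e^{-2t}$. There are at most $Km_0 4^t$ such pairs of sets in total. So with probability $1-o(1)$, all of them span a conflict edge.

Given a selection in the lift, call an original option *heavy* if at least $\delta t$ of its copies are selected. Heavy options do not conflict, so in a no-instance they lie in at most $\eta m_0$ groups. The copies of these groups contribute at most $\eta m$ selected options. All other groups contribute at most $m_0D_0\delta t=\eta m$.

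Let $D_2$ be the maximum degree before lifting. There are at most $Km_0D_2^\ell$ closed walks of length $\ell$. From a given starting copy, each lifts to a cycle with probability at most $1/(t-\ell)$. Hence the expected number of cycles of length between 2 and $\frac12\log_{D_2}t$ is $O(m_0\sqrt t)=o(m)$.

The edges between groups and options form stars, so each such cycle contains a conflict or backbone edge. Delete one from each. With probability $1-o(1)$, this adds $o(m)$ to both the number of backbone paths and the size of the largest selection. ∎

Call the groups and the conflict edges *resources*. An option $o$ *uses* its group and its incident conflict edges, $d_o$ resources in total. A selection is then a set of options that use pairwise disjoint resources. Let $d$ be a constant upper bound on all $d_o$.

### A.2 The network

Let $L\ge2$ be a constant chosen below, and put $\lambda=y^L$. For a tree attached by one edge to a node $z$, let $T=\mathbb E\,x^Y$, where $Y$ counts the tree nodes joined to $z$ by open edges.

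**Lemma 2.** *There is a binary tree with at most $KL$ nodes and $\lambda^{-(2d+2)}\le T\le2\lambda^{-(2d+2)}$.*

*Proof.* For complete binary trees with $h$ levels, $T_0=1$ and $T_{h+1}=1-w+yT_h^2$. The function $1-w+yT^2-T$ increases for $T\ge1$ and equals $(1-w)/2$ at $T=1$. Thus $T_{h_0}\ge4$ for some $h_0\le K$.

Since $yT_{h+1}\ge(yT_h)^2$ and $y\ge1/2$, we obtain $T_{h_0+j}\ge2^{2^j}$. A complete tree with at most $KL$ nodes therefore has $T\ge\lambda^{-(2d+2)}$. Build it one leaf at a time. Each leaf multiplies $T$ by at most $1-w+y\le2$, so we can stop when the target is first reached. ∎

We call this tree a *prize*. A *link of cost $j$* is a path with $jL$ interior nodes. The network $G$ has the following parts.

- Each option $o$ has an *anchor* node, and anchors are joined according to the backbone.
- Each option $o$ has a *hub*, which is a path on $d_o+1$ nodes. A link of cost $2d_o-1$ joins it to the anchor of $o$.
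- Each resource $r$ has a hub, which is a path with one node per user and one further node $z_r$. A prize is attached to $z_r$.
- Whenever $o$ uses $r$, a link of cost $2d$ joins their hubs.

Each hub node receives exactly one link or prize, so the maximum degree is 3. The anchors and hubs form the *core*, which has at most $Km$ nodes. In total, $N\le KLm$. Every cycle of $G$ traces a nonempty closed trail of the skeleton that is no longer than the cycle. Hence the girth is $\Omega(\log N)$.

The *probes* are the $m$ nodes $z_r$ for which $r$ is a group. Let $u$ be the number of active probes.

### A.3 The score of a cascade

Let $F$ be the graph of active nodes and the open edges between them. Let $R$ be the set of resources $r$ with $z_r$ active, and let $J$ be the set of links contained entirely in $F$.

Form an auxiliary graph by contracting each hub to a vertex and all anchors to one *ground* vertex, with $J$ as its edge set. Let $h$ count its components that meet $R$ but do not contain the ground. Define
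$$\mathrm{sc}=(2d+2)|R|-\mathrm{cost}(J)-(2d+3)h .$$

**Lemma 3.** *If every selection has size at most $\alpha$, then $\mathrm{sc}\le\min\{\alpha,\;u,\;2\alpha-u\}$.*

*Proof.* Take a spanning tree of each component that meets $R$. Root it at the ground if possible, and otherwise at a member of $R$. A root in $R$ contributes $(2d+2)-(2d+3)=-1$ to the score. Every other member of $R$ has an option as its parent, and contributes 2 after paying for its parent edge.

Consider an option $o$ with $k_o\ge1$ children in $R$. Its own parent edge costs at least $2d_o-1$. Together with these children, it thus contributes at most $1$ if $k_o=d_o$, and at most $-1$ otherwise. All remaining links only lower the score.

Let $f$ count the options with $k_o=d_o$. They form a selection and their probes are active, so $f\le\min\{\alpha,u\}$. Let $f'$ count the roots in $R$ and the options with $1\le k_o<d_o$. Then $\mathrm{sc}\le f-f'$. Each option uses only one group, so $u\le f+f'$. This gives $\mathrm{sc}\le2f-u$. ∎

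**Lemma 4.** *If $p/w$ is small enough in terms of $L$, $\eta$ and $\bar w$, then for every real $\sigma$,*
$$\mathbb E\big[x^X\mathbf 1_{\{\mathrm{sc}\le\sigma\}}\big]\le L^{Km}\lambda^{-\sigma}.$$
*In a yes-instance with $m$ large, $Z(x)\ge2^{-Km}\lambda^{-m}$.*

*Proof.* Suppose that a possible value of $F$ has $v$ nodes and $e$ edges, and is touched by $b$ further edges of $G$. Its contribution to $Z(x)$ is at most
$$x^vw^e(1-w)^b\prod_C p|C|,$$
where $C$ ranges over its components. There are at most $2^{Km}$ pairs $(R,J)$, so we fix one. We split $F$ into three parts and sum over each separately.

*Components that avoid the core.* Each is a subtree of a single link or prize, so there are at most $Km2^{KL}$ candidates. Each has a factor of at most $x^{|C|}w^{|C|-1}p|C|\le KLp/w$. The sum over all sets of such components is at most $(1+KLp/w)^{Km2^{KL}}$, which is at most $e^m$ for small $p/w$.

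*Prize nodes joined to an active $z_r$.* Including the closed edges that bound them, they sum to $T$ for each $r\in R$. This gives at most $2^{Km}\lambda^{-(2d+2)|R|}$.

*The remainder $F'$.* At most $Km$ components of $F$ meet the core. Since $|C|\le Le^{|C|/L}$, their factors $|C|$ multiply to at most $L^{Km}e^{N/L}$.

These components correspond to the components of $F'$, and their number $h'$ is at least $h$. As $F'$ has at least $|F'|-h'$ edges, its factors $x$, $w$ and $p$ multiply to at most
$$y^{|F'|}(p/w)^{h'}\le y^{|F'|}\lambda^{(2d+3)h},$$
provided that $p/w\le2^{-(2d+3)L}$.

There are at most $2^{Km}$ choices for the core nodes and core edges of $F'$. The interior nodes of the links in $J$ contribute $\lambda^{\mathrm{cost}(J)}$ to $y^{|F'|}$. Any other link meets $F'$ in two end segments, and the sum over their lengths is at most $(1-y)^{-2}\le K$. Multiplying all these bounds proves the first claim.

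For the second claim, fix a selection of size $m$. Consider the forest formed by the backbone, the hubs and links of the selected options, and the hubs of their resources. Let it have $v$ nodes and $b'=o(m)$ components, and let it reach $n'$ prizes. Require all its edges to be open and one fixed node per component to be a seed. Since $x>1$, additional active nodes only increase the weight, and so
$$Z(x)\ge p^{b'}y^vT^{n'}.$$
A selected option pays $2d_o-1+2dd_o$ for links and gains $(2d+2)d_o$ from prizes, a net gain of 1. The core nodes and the factor $p^{b'}$ together contribute at least $2^{-Km}$ for large $m$. ∎

### A.4 Conclusion

Since $\lambda^{-1}\ge(2/(1+\bar w))^L$, we can choose $L$ such that the factors $L^{Km}$ and $2^{Km}$ in Lemma 4 are at most $\lambda^{-\eta m}$. Then choose $c$ such that the lemma applies whenever $p\le cw$.

**Part (a).** By Lemmas 3 and 4,
$$Z(x)\ge\lambda^{-(1-\eta)m}\ \text{ in a yes-instance},\qquad 1\le Z(x)\le\lambda^{-4\eta m}\ \text{ in a no-instance}.$$
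As $N\le KLm$, the gap exceeds $e^{2\gamma N}$ for small $\gamma$. Moreover,
$$Z(x)=\sum_kx^k\,\mathbb P(X=k)=1+\sum_{k\ge1}(x^k-x^{k-1})\,\mathbb P(X\ge k),$$
and all coefficients are positive. An algorithm for (a), with its success probability amplified by taking medians, would approximate $Z(x)$ within $e^{\gamma N}$ and decide the instance.

**Part (b).** In a yes-instance, $u\le(1-3\eta)m$ implies $\mathrm{sc}\le(1-3\eta)m$. In a no-instance, $u\ge8\eta m$ implies $\mathrm{sc}\le-2\eta m$. By Lemma 4 and the lower bounds on $Z(x)$, the respective event has $\mathbb P_x$-probability at most $\lambda^{\eta m}$.

It remains to produce the tilt by conditioning. Let $k=N^2$, add $N'=k+\lceil kq/(px)\rceil$ isolated nodes, and condition on $k$ active nodes in total. The girth remains logarithmic in the number of nodes. An outcome with $j$ active nodes in $G$ is reweighted in proportion to
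$$\frac{\mathbb P(\mathrm{Bin}(N',p)=k-j)}{\mathbb P(\mathrm{Bin}(N',p)=k)}=\prod_{i=0}^{j-1}\frac{(k-i)\,q}{(N'-k+i+1)\,p}=x^j\big(1+O(1/N)\big)^j .$$
Since $j\le N$, the conditional law on $G$ is within a constant factor of $\mathbb P_x$.

The average conditional activation probability of the probes is therefore at least $1-3\eta-o(1)$ in a yes-instance and at most $8\eta+o(1)$ in a no-instance. Estimates with error $1/2-10\eta$ have an average above $1/2$ in the first case and below $1/2$ in the second. ∎

## B Proof of Theorem 2

For a graph $H$ on $n$ vertices, put
$$W_j=\sum_{A\subseteq V(H),\,|A|=j}e^{-\beta\,\mathrm{cut}(A)},\qquad n_1=\lfloor n/2\rfloor .$$
We use the following case of Carlson et al. (2022, Theorem 2(b) and the statement after it). *For each $\beta>\log3$ there is $\zeta_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, $W_{n_1}$ cannot be approximated within a factor $e^{n^{\zeta_0}}$ in polynomial time on graphs of maximum degree 3.*

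Random graphs as gadgets go back to Dyer, Frieze, and Jerrum (2002) and Sly (2010).

Let $\theta\in(0,1)$ be the positive solution of $\theta=w(1-(1-\theta)^{\Delta-1})$, and let $\theta_*=1-(1-\theta)^\Delta$. These are the survival probabilities of percolation from a root of degree 1 and of degree $\Delta$, in an infinite tree whose other nodes have degree $\Delta$. Fix an even integer $B$ with
$$\beta:=-B\log(1-w\theta^2)>\log3 .$$

### B.1 The gadget

A gadget has an even number $M$ of *bulk* nodes of degree $\Delta$, and $3B$ *ports* of degree 1. It is drawn by pairing half-edges uniformly, conditioned on girth at least $g$. For bounded degrees, this condition has probability bounded away from zero (Bollobás 1980). We can therefore generate the gadget by rejection.

Let $p=\Lambda/M$ with $1\le\Lambda\le\log^2M$, and let $R=\lfloor\frac15\log_\Delta M\rfloor$. Call a node *deep* if an open path joins it to a node at distance $R$. Let $C_*$ be a largest cluster, the *giant*. An outcome of the edges and seeds in the gadget is *$\nu$-regular* if:

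1. $|C_*|=(\theta_*\pm\nu)M$, and the ports in $C_*$ are exactly the deep ports;
2. no seed lies within distance $R$ of a port;
3. the clusters other than $C_*$ that contain a seed or a port have at most $\nu M$ nodes in total.

**Lemma 5.** *There is $a\in(0,1/2)$ such that, with $\nu=M^{-a}$, the gadget has the following properties with probability $1-o(1)$. The balls of radius $R$ around the ports are disjoint trees. The ports are deep independently, each with probability $\theta\pm\nu$. An outcome is $\nu$-regular with probability at least $1-\nu$.*

*Proof.* Call a quantity *negligible* if it is $O(M^{-a'})$ for some constant $a'>0$. We bound failure probabilities over the unconditioned pairing, the edges and the seeds together. Conditioning on the girth multiplies these bounds by a constant. Markov's inequality then transfers them to all but an $o(1)$ fraction of gadgets.

*Local structure.* Write $\theta_v=\theta$ for a port and $\theta_v=\theta_*$ for a bulk node. The balls of radius $R$ around a bounded number of given nodes are disjoint trees without further ports, except with probability $O(\Delta^{2R}/M)$.

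In that case the nodes are deep independently, with probabilities $\theta_v+O(e^{-\Omega(R)})$. Indeed, the iterates of $z\mapsto1-w+wz^{\Delta-1}$ from 0 converge geometrically to $1-\theta$, since this map is convex with derivative less than 1 there. The error terms are negligible.

*Connections.* We claim that distinct nodes $u,v$ lie in the same cluster with probability at least $\theta_u\theta_v$, up to a negligible error.

Explore from $u$, whose half-edges are initially *live*. In each step, pair a live half-edge with a uniform unpaired one, and reveal whether the new edge is open. A step is *clean* if it reaches a previously untouched bulk node other than $v$. After a clean step with an open edge, the other $\Delta-1$ half-edges of that node become live. Let $t_0=\lfloor M^{2/3}\rfloor$. Each of the first $2t_0$ steps is unclean with conditional probability $O(M^{-1/3})$.

Let $\xi_i$ indicate that edge $i$ is open, and let $U_t$ count the unclean steps up to time $t$. The number of live half-edges is at least $S_t-\Delta U_t$, where
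$$S_t=\deg(u)+\sum_{i\le t}\big((\Delta-1)\xi_i-1\big).$$
This walk has drift $\mu=(\Delta-1)w-1>0$ and stays positive forever with probability $\theta_u$.

Except with negligible probability, $U_t=0$ for $t\le M^{1/6}$. By Chernoff bounds, also $S_t\ge\mu t/2$ and $\Delta U_t\le\mu t/4$ for $M^{1/6}\le t\le t_0$, with negligible failure probability. The chance of touching $v$ is negligible too. So with probability at least $\theta_u$ minus a negligible error, the exploration lasts $t_0$ steps, avoids $v$, and leaves at least $\mu t_0/4$ live half-edges.

Now explore in the same way from $v$ for $\lfloor\min\{1,\mu/8\}t_0\rfloor$ steps. This exploration survives with conditional probability at least $\theta_v$ minus a negligible error. At least $\mu t_0/8$ live half-edges of $u$ remain throughout, so each step makes an open connection to one of them with probability $\Omega(M^{-1/3})$. Surviving without such a connection has probability $e^{-\Omega(M^{1/3})}$. This proves the claim.

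*The giant.* Connected nodes with disjoint balls are both deep. Comparing the two estimates above, we see that two given nodes are deep but disconnected with negligible probability.

By the inequalities of Chebyshev and Markov, there is a negligible $\nu'$ for which the following holds except with negligible probability:

- there are $(\theta_*\pm\nu')M$ deep nodes;
- at most $\nu'M^2$ pairs of deep nodes are disconnected;
- each deep port is disconnected from at most $\nu'M$ deep nodes.

By averaging, one cluster contains all but $O(\nu'M)$ deep nodes, and hence all deep ports. The cluster of a node that is not deep has $O(M^{1/5})$ nodes. So the large cluster consists of deep nodes and equals $C_*$, which gives property 1.

*Seeds.* The expected number of seeds that lie near a port, or are deep and outside $C_*$, is $O(\Lambda(M^{-4/5}+\nu'))$. This is negligible. Except with negligible probability, there are also at most $\sqrt M$ seeds in total. Property 2 then holds, and the clusters in property 3 have $O(M^{7/10})$ nodes. Taking $a$ small enough completes the proof. ∎

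### B.2 The reduction

Given $H$ of maximum degree 3, choose an integer $\Lambda=O(\log n)$ with
$$\psi:=e^{-\theta_*\Lambda}=\Theta(n^{-3}).$$
Choose $M$ polynomial in $n$ and so large that $\Lambda\nu\le n^{-5}$. Put $p=\Lambda/M$, and draw a gadget, which we may assume satisfies Lemma 5.

Take one copy of the gadget for each vertex of $H$. For each edge of $H$, join $B$ unused ports of one copy to $B$ unused ports of the other by a matching. The resulting network has maximum degree $\Delta$. Its girth is at least $g$ for large $n$, because ports of one gadget are more than $2R$ apart. Let $k$ be an integer within $\theta_*M/4$ of $\theta_*M(n_1+\frac12)$. We show that
$$\mathbb P(X\le k)=(1+o(1))\,\psi^{\,n-n_1}W_{n_1}. \tag{2}$$

The *type* of a regular outcome records which ports lie in the giant and whether the giant contains a seed. In the *ideal* law, the ports lie in the giant independently with probability $\theta$, and independently of them the giant has no seed with probability $\psi$.

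Under property 1, $q^{|C_*|}=\psi+O(\Lambda\nu)$. By Lemma 5, the probability of being regular with a given type thus differs from its ideal value by $O(n^{-5})$. Every ideal value is $\Omega(n^{-3})$. Replacing the true probabilities by the ideal ones in up to $n$ gadgets therefore changes a probability by a factor $1+O(1/n)$.

Call an edge of $H$ between regular gadgets *bridged* if one of its $B$ matching edges is open and has both ends in giants. In the ideal law, edges are unbridged independently with probability $(1-w\theta^2)^B=e^{-\beta}$.

*Lower bound.* Fix $A$ with $|A|=n_1$. Suppose that all gadgets are regular, exactly the giants in $A$ contain seeds, and no edge leaving $A$ is bridged. Within its gadget, a port outside the giant is connected to no seed and to no other port. So exactly the giants in $A$ are active, and $X\le\theta_*Mn_1+2\nu Mn\le k$. These events are disjoint for different $A$ and have probability
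$$(1+o(1))(1-\psi)^{n_1}\psi^{\,n-n_1}e^{-\beta\,\mathrm{cut}(A)}.$$
Summing over $A$ gives the lower bound in (2).

*Upper bound.* Let $D$ be the set of irregular gadgets, $A$ the set of regular gadgets with an active giant, and $I$ the rest. If $X\le k$, then $|A|\le n_1$. The giants in $I$ contain no seed, and no edge between $A$ and $I$ is bridged. There are at least $\mathrm{cut}(A)-3|D|$ such edges. A given triple $(A,D,I)$ hence has probability at most
$$(1+o(1))\,e^{-\beta\,\mathrm{cut}(A)}(\nu e^{3\beta})^{|D|}\psi^{|I|}.$$
Summing over all triples yields
$$\mathbb P(X\le k)\le(1+o(1))\sum_{j\le n_1}(\psi+\nu e^{3\beta})^{n-j}W_j .$$
Adding a vertex changes a cut by at most 3, so $W_{j-1}\le ne^{3\beta}W_j$. Since $n\psi\to0$ and $n\nu/\psi\to0$, the upper bound in (2) follows.

Finally, $N$ is polynomial in $n$, and $\psi$ can be computed to any required precision. For small $\zeta$, an approximation of $\mathbb P(X\le k)$ within $e^{N^\zeta}$ would thus give one of $W_{n_1}$ within $e^{n^{\zeta_0}}$. ∎

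## C Proof of Theorem 3

### C.1 Sampling with cluster weights

For a positive function $\varphi$, given as a table of rationals, define a law on edge sets $\omega\subseteq E$ by
$$\mu_G(\omega)\propto w^{|\omega|}(1-w)^{|E|-|\omega|}\prod_{\text{clusters }C}\varphi(|C|).$$
Assume that, for a constant $\kappa\ge1$ and all $j,j'\ge1$,
$$\varphi(j+j')\le\kappa\,\varphi(j)\varphi(j'),\qquad w':=\frac{\kappa w}{\kappa w+1-w}<\frac1{\Delta-1}. \tag{3}$$

Given any states of other edges, an edge is then open with probability at most $w'$. Thus $\mu_G$ is dominated by percolation with parameter $w'$. By comparison with a subcritical branching process, the clusters of this percolation have exponential tails and mean size at most a constant $\chi$.

Write $C_v$ for the node set of the cluster of $v$. Given $C_v=S$, the edges outside $S$ have law $\mu_{G-S}$. The next lemma is a disagreement coupling in the manner of van den Berg and Maes (1994).

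**Lemma 6.** *For every $S\subseteq V$, we can couple $\mu_G$ and $\mu_{G-S}$ with a random set $D\supseteq S$ such that $\mathbb E|D|\le\chi|S|$ and every node outside $D$ has the same cluster in both samples.*

*Proof.* View $\mu_{G-S}$ as a law in which all edges touching $S$ are closed. Start with $D=S$. While an unrevealed edge touches $D$, reveal it in both samples using one uniform number. In each sample, the edge is open if this number is below its conditional probability. If the number is below $w'$, add both endpoints to $D$.

At the end, $D$ is the union of the $w'$-percolation clusters that meet $S$. Its boundary edges are closed in both samples. Both remaining laws therefore equal $\mu_{G-D}$, and we couple them identically. ∎

**Lemma 7.** *Under (3), we can sample from $\mu_G$ within total variation distance $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. The normalizing constant of $\mu_G$ has an FPRAS.*

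*Proof.* We adapt spectral independence (Anari, Liu, and Oveis Gharan 2020) and block dynamics (Chen, Liu, and Vigoda 2021). We condition on whole clusters, which keeps every conditional law subcritical.

*Truncation.* Set $\varphi(j)=0$ for $j>\ell$, with a suitable $\ell=O(\log(N/\varepsilon))$. This changes the law by at most $\varepsilon/2$ and preserves (3) and Lemma 6. It suffices to sample the partition into clusters, since the edges within each cluster can then be drawn by enumeration.

*Variance bound.* We claim that, on every induced subgraph, every function $f$ of the partition satisfies
$$\sum_v\mathrm{Var}\big(\mathbb E[f\mid C_v]\big)\le\xi\,\mathrm{Var}f,\qquad\xi=2\chi\ell. \tag{4}$$
On functions of mean zero, the left side is the quadratic form of the self-adjoint operator $f\mapsto\sum_v\mathbb E[f\mid C_v]$. Let $f$ be an eigenfunction of mean zero with eigenvalue $\xi'>0$. For each possible cluster $S$, put $\bar f(S)=\mathbb E[f\mid S\text{ is a cluster}]$.

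Then $\xi'f=\sum_v\bar f(C_v)$, and hence $Q:=\max_S|\bar f(S)|/|S|$ is positive. Condition on a maximizing $S$ being a cluster. Since $\mathbb E\bar f(C_v)=0$ and $|\bar f|\le Q\ell$, Lemma 6 gives
$$\xi'Q|S|=\Big|\sum_v\big(\mathbb E[\bar f(C_v)\mid S\text{ is a cluster}]-\mathbb E\bar f(C_v)\big)\Big|\le2Q\ell\,\chi|S|.$$
So $\xi'\le\xi$, which proves (4).

*The chain.* Fix $\delta=1/(4e\Delta2^\Delta)$. If $\delta N<2\xi$, then $N=O(\ell)$ and we enumerate all edge sets. Otherwise, one step chooses a uniform set $U$ of $\lceil\delta N\rceil$ nodes and resamples the partition conditional on $(C_v)_{v\notin U}$.

The transition operator is an average of orthogonal projections, so it is reversible and positive semidefinite. Its Dirichlet form is $\mathbb E\,\mathrm{Var}(f\mid U,(C_v)_{v\notin U})$.

Reveal the variables $C_v$ in uniformly random order. When $j$ indices remain, the conditional law is the same model on an induced subgraph. By (4), the next step retains in expectation at least a fraction $1-\xi/j$ of the conditional variance. The spectral gap is therefore at least
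$$\prod_{j=\lceil\delta N\rceil+1}^N(1-\xi/j)\ge\delta^{2\xi}=(\varepsilon/N)^{O(1)}.$$
The partition into singletons has probability at least $(1-w')^{|E|}$. Started there, the chain mixes in polynomial time.

*Cost of a step.* Only clusters contained in $U$ are resampled, and different components of $G[U]$ are independent. A component with $j$ nodes can be handled by enumerating at most $2^{\Delta j}$ edge sets. There are at most $N(e\Delta)^j$ connected sets of size $j$, and each lies in $U$ with probability at most $(2\delta)^j$. The expected number of enumerated edge sets is thus at most $N\sum_j2^{-j}$. Aborting unusually long runs gives a worst-case time bound.

*Normalizing constant.* It equals $(1-w)^{|E|}\varphi(1)^N/\mu_G(\emptyset)$. Conditioning an edge to be closed amounts to deleting it. Hence $\mu_G(\emptyset)$ is a product of $|E|$ probabilities that an edge is closed in a subgraph. Each is at least $1-w'\ge1/2$ and can be estimated by sampling. ∎

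### C.2 The tilted ICM

Under $\mathbb P_x$, the edges have law $\mu_G$ with the weights $\varphi_x$ from (1). Given the edges, clusters are active independently. A cluster of size $j$ is active with probability $a(j)=(1-q^j)x^j/\varphi_x(j)$.

For $x\le1$, mark each node independently with probability $1-x$. Then $\varphi_x(j)$ is the probability that $j$ nodes do not include both a seed and a mark. So (3) holds with $\kappa=1$ whenever $w<1/(\Delta-1)$. This covers both parts of the theorem, since the assumptions of (b) imply $w<1/(4(\Delta-2))<1/(\Delta-1)$.

For $x>1$, which we use only in (b), observe that
$$\frac{1-q^{j+j'}}{(1-q^j)(1-q^{j'})}=\frac1{1-q^j}+\frac1{1-q^{j'}}-1\le\frac2p-1 .$$
We may therefore take $\kappa=2/p-1$, both for $\varphi_x$ and for the weights $1-q^j$. The condition on $w'$ reads $(\Delta-2)\kappa w<1-w$, and it follows from $p>2(\Delta-2)w$.

Below, constants depend on $\Delta$ and $w$, and in case (b) also on $p$. We assume that $N$ is large, since otherwise we can enumerate.

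**Lemma 8.** *There is a constant $k_0$ with the following property in the regimes above. Suppose that $|\mathbb E_xX-k|\le2$, with $k\ge k_0$ if $x\le1$ and $k\le N-k_0$ if $x>1$. Then $\mathbb P_x(X=k)=\Omega(N^{-1/2})$.*

*Proof.* Put $r=a(1)=px/(q+px)$ and $\sigma^2=Nr(1-r)$. For $x\le1$, let $Y=X$ and $b(j)=a(j)$. For $x>1$, let $Y=N-X$ and $b(j)=1-a(j)$. We first check that
$$b(j)=O\big(j\,r(1-r)\big). \tag{5}$$

- For $1/2\le x\le1$, we have $a(j)\le1-q^j\le2jpx$.
- For $x\le1/2$, we have $a(j)\le jp(x/q)^j\le2jpx$, because $q\ge1/2$.
- For $x>1$, the odds $(q^{-j}-1)x^j$ increase with $j$, so $b(j)\le1-r\le r(1-r)/p$.

In the first two cases $px\le2r(1-r)$, so (5) holds. As cluster sizes have bounded moments, $\mathbb E_xY=O(\sigma^2)$.

The coupling of Lemma 6 extends to the states of the clusters outside $D$. Conditioning on $C_v=S$ and on the state of $S$ thus changes the mean of $Y$ by at most $\chi|S|$. Summing the covariances of $Y$ with its node indicators gives
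$$\mathrm{Var}_xX\le\sum_v\mathbb E_x\big[b(|C_v|)\,\chi|C_v|\big]=O(\sigma^2).$$
Since $\mathbb E_xY\ge k_0-2$, we can make $\sigma$ exceed any constant by choosing $k_0$ large.

We finish with the smoothing argument of Dobrushin and Tirozzi (1977). Take an independent set of at least $N/(\Delta+1)$ nodes. In $w'$-percolation, they are isolated independently, each with probability at least $2^{-\Delta}$. By domination, the number $I$ of singleton clusters is $\Omega(N)$ with probability at least $3/4$.

Condition on the edges and on the states of all larger clusters. Then $X$ is a constant plus $\mathrm{Bin}(I,r)$. By Chebyshev's inequality, its conditional mean is within $O(\sigma)$ of $k$ with probability at least $3/4$. When both events occur, the binomial has variance $\Theta(\sigma^2)$. The local de Moivre–Laplace theorem then gives $X=k$ a conditional probability of $\Omega(1/\sigma)$. ∎

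### C.3 The algorithms

**Sizes away from the ends.** Let $k_0\le k\le\mathbb EX+1$ in case (a), or $k_0\le k\le N-k_0$ in case (b). By (5), $\mathbb E_xX\le1$ at $x=N^{-2}$. In case (b), also $\mathbb E_xX\ge N-1$ at $x=N^2$. The derivative of $\mathbb E_xX$ with respect to $\log x$ is $\mathrm{Var}_xX\in[0,N^2]$.

Hence some multiple $x$ of $N^{-5}$ has $|\mathbb E_xX-k|\le1$. It lies in $[N^{-2},1]$ in case (a) and in $[N^{-2},N^2]$ in case (b). Estimating all these means within $1/2$ by Lemma 7, we find an $x$ with $|\mathbb E_xX-k|\le2$. Now
$$\mathbb P(X=k)=Z(x)\,x^{-k}\,\mathbb P_x(X=k),\qquad\mathbb P(s_i=1\mid X=k)=\mathbb P_x(s_i=1\mid X=k).$$
Lemma 7 approximates $Z(x)$. By Lemma 8, polynomially many samples suffice for the tilted probabilities.

**Sizes near the ends.** The active set equals $A$ with probability
$$q^{N-|A|}(1-w)^{\mathrm{cut}(A)}\;\mathbb E\prod_C(1-q^{|C|}),$$
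where $C$ ranges over the percolation clusters of $G[A]$. For $k<k_0$ or $k>N-k_0$, there are polynomially many sets $A$ of size $k$. In the first case we compute the expectation exactly. The second case is needed only in (b), where Lemma 7 applies with $\varphi(j)=1-q^j$. Summing over all such $A$, and over those that contain $i$, gives both required quantities.

**Tails.** In case (b), we sum the estimates of the point probabilities. In case (a), we first estimate $\mathbb EX$ within $1/2$ by simulation. This certifies either $k\le\mathbb EX+1$ or $k>\mathbb EX$. In the first situation, we sum the estimates of $\mathbb P(X=j)$ over $j\le k$. In the second, Markov's inequality gives $\mathbb P(X\le k)\ge1/(N+1)$, so plain simulation is an FPRAS. ∎
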